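# A short proof of the optimal bin width theorem for the rose diagram

Claude

*Autonomous unpublished manuscript*

**Abstract** The radius of a rose diagram estimates the square root of twice a circular density. For a positive, twice continuously differentiable density and a bin width $h$ with $h\to0$ and $nh\to\infty$, Tsuruta and Sagae (2023) expanded its bias, variance, and mean integrated square error. This gives the optimal bin width when the density is not uniform. We give a short, self-contained proof of their theorem. Its probabilistic part consists of factoring a difference of squares and applying the triangle inequality, with one bound on a fourth moment. No series in the bin count or limit theorem is needed. The proof also gives a rate for the remainder of the integrated error, which holds however short the last bin is.

**Keywords** Rose diagram · Bin width · Circular data · Hellinger distance · Square root transformation

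## 1 Introduction

Let $\theta_1,\ldots,\theta_n$ be independent angles with density $f$ on $[0,2\pi)$. Given a width $h$, put $m:=\lceil2\pi/h\rceil$, $t_k:=(k-1)h$ for $k=1,\ldots,m$, and $t_{m+1}:=2\pi$. The bin $B_k:=[t_k,t_{k+1})$ has length $h_k=h$ for $k<m$, and the last bin has length $h_m=ch$ with $c\in(0,1]$. If $v_k$ observations fall in $B_k$, the rose diagram has radius

$$\hat r_f(\theta;h):=\sqrt{2v_k/(nh_k)},\qquad\theta\in B_k. \tag{1}$$

This is an estimator of $r_f(\theta):=\sqrt{2f(\theta)}$, and its mean integrated square error (MISE) is

$$\mathrm{MISE}[\hat r_f(\theta;h)]:=\int_0^{2\pi}\mathrm E\big[\{\hat r_f(\theta;h)-r_f(\theta)\}^2\big]\,d\theta. \tag{2}$$

Scott (1979) derived the asymptotic MISE of the histogram and the bin width of order $n^{-1/3}$ that minimizes it. Up to a constant factor, (2) is the mean squared Hellinger distance between a histogram and $f$. Kanazawa (1993) expanded this quantity for a three times differentiable density, and Birgé and Rozenholc (2006) studied it for general partitions. Tsuruta and Sagae (2023, Theorem 1) obtained the bias, variance, MISE, and optimal bin width of (1) for a positive density with two continuous derivatives. That is their main theorem, on which their bin width selectors are built.

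The difficulty is the square root of the count $v_k$. Its variance has long been known to be close to $1/4$ when the expected count is large and the bin probability is small (Bartlett 1936; Anscombe 1948). However, the count can vanish, and the derivatives of the square root are unbounded near zero. The earlier proofs that we know expand the square root to higher order and then control the resulting terms.

The purpose of this study is to remove that expansion. We compare the standard deviation of $\sqrt{v_k}$ directly with that of $v_k$, using an exact quadratic identity between the two variables. The rest of the proof is the midpoint rule.

Section 2 states the result and compares the argument with earlier ones, and Sect. 3 concludes. The appendices contain the complete proofs, which rely on no result from the papers cited.

## 2 Error of the rose diagram estimator

We extend $f$ periodically to $\mathbb R$ and write $R(g):=\int_0^{2\pi}g(\theta)^2d\theta$. The assumptions are as follows:

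(A1) The width $h$ depends on $n$ so that $h\to0$ and $nh\to\infty$.

(A2) The density $f$ is positive everywhere.

(A3) The density $f$ has two continuous derivatives.

By compactness, $f$ and $r_f$ are bounded away from zero, and their first two derivatives are bounded. In particular, the further assumption (A4) of Tsuruta and Sagae (2023), that $r_f'$ and $R(r_f')$ are bounded, holds automatically. All constants in $O(\cdot)$ depend only on $f$.

### 2.1 Optimal bin width

The following lemma contains all the probability that we need.

**Lemma 1** *Let $v$ follow the binomial distribution $B(n,p)$ with $\lambda:=np>0$, and let $Y:=\sqrt v-\sqrt\lambda$. Then,*

$$\mathrm E[Y^2]\le1,\qquad|\mathrm E[Y]|\le\frac1{2\sqrt\lambda},\qquad\big|4\mathrm{Var}[Y]-(1-p)\big|\le\frac6{\sqrt\lambda}. \tag{3}$$

The proof is in Appendix A. Applying the lemma to each bin gives the main theorem.

**Theorem 1** *Suppose that (A1), (A2), and (A3) hold. Then, uniformly in $k=1,\ldots,m$ and $\theta\in B_k$,*

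$$\mathrm{Bias}[\hat r_f(\theta;h)]=r_f'(\theta)(h_k/2+t_k-\theta)+O\big(h^2+(nh_k)^{-1}\big), \tag{4}$$

*and*

$$\mathrm{Var}[\hat r_f(\theta;h)]=\frac1{2nh_k}\Big[1+O\big(h+(nh_k)^{-1/2}\big)\Big]. \tag{5}$$

*However $c$ varies with $n$,*

$$\mathrm{MISE}[\hat r_f(\theta;h)]=\mathrm{AMISE}[\hat r_f(\theta;h)]+O\big(\{h^2+(nh)^{-1}\}^{3/2}\big), \tag{6}$$

*where the asymptotic MISE is*

$$\mathrm{AMISE}[\hat r_f(\theta;h)]:=h^2R(r_f')/12+\pi/(nh). \tag{7}$$

*If $f$ is not uniform, the unique minimizer of (7) over $h>0$ is*

$$h_{\mathrm{opt}}=[6\pi/R(r_f')]^{1/3}n^{-1/3}, \tag{8}$$

*and $\mathrm{MISE}[\hat r_f(\theta;h_{\mathrm{opt}})]=[9\pi^2R(r_f')/16]^{1/3}n^{-2/3}+O(n^{-1})$.*

The proof is in Appendix B.

This contains Theorem 1 of Tsuruta and Sagae (2023), where $c$ is a constant. Indeed, substitute $h_k=h$ for $k<m$ and $h_m=ch$. The remainder in (4) becomes $O(h^2+(nh)^{-1})$, and (5) becomes $1/(2nh)+o((nh)^{-1})$ for $k<m$ and $1/(2cnh)+o((nh)^{-1})$ for $k=m$. The remainder in (6) is $o(h^2+(nh)^{-1})$. The uniform density is excluded from (8) only because $R(r_f')=0$ leaves that formula undefined.

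It is useful that (6) allows $c$ to vary, since $c=2\pi/h-(m-1)$ is determined by $h$ and need not stay away from zero.

### 2.2 Relation to earlier proofs

Tsuruta and Sagae (2023) start from a normal approximation to $v_k$ and statements about its central moments of every order. They then take expectations term by term in the infinite Taylor series of the square root. That series diverges when $v_k>2\mathrm E[v_k]$, and the odd central moments of a binomial count do not vanish in general, so this route needs further estimates.

The shortest rigorous alternative known to us is that of Birgé and Rozenholc (2006), whose argument we describe from memory. It brackets the square root by the polynomials in

$$1+\frac u2-\frac{u^2}8+\frac{u^3}{16}-\frac{5u^4}{16}\le\sqrt{1+u}\le1+\frac u2-\frac{u^2}8+\frac{u^3}{16},\qquad u\ge-1,$$

and inserts the second, third, and fourth central moments of $v$. This gives the second-order term of $\mathrm E[\sqrt v]$, from which the variance follows by cancelling the leading terms of $\lambda-\mathrm E[\sqrt v]^2$.

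Our proof needs no polynomial inequality, third moment, or second-order term of the mean, because the constant $1/4$ is read off from the linear part of $\sqrt v$. The price is a remainder of order $\lambda^{-1/2}$ rather than $\lambda^{-1}$ for the variance in (3). This costs nothing in (6), where the cross term in the squared bias is already of the same order at $h_{\mathrm{opt}}$.

The individual ingredients are classical. The inequality $|Y|\le|Z|$ in Appendix A is the usual comparison of the Hellinger and chi-square distances. The fourth moment bound is standard; see, for example, Gaunt (2021, Lemma 3.1). Brown et al. (2010) also split a variance-stabilized count into a leading term and a remainder with small moments, using quantile coupling. The calculation of the constant $1/12$ is that of Scott (1979). Our contribution is the shorter proof, together with the remainder in (6) for an arbitrary last bin.

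## 3 Conclusion

Under (A1)–(A3), we obtained the bias, variance, and MISE of the rose diagram from one algebraic identity and the midpoint rule. The optimal bin width for a non-uniform density follows at once. The same identity bounds the error on a bin of any length, so the last bin needs no additional assumption in the MISE. We have not treated the separate results of Tsuruta and Sagae (2023) on biased cross-validation and the polygon rose diagram.

## Appendix A

*Proof of Lemma 1* Let $Z:=(v-\lambda)/\sqrt\lambda$, so that $\mathrm E[Z]=0$ and $\mathrm E[Z^2]=1-p$. The variable $v-\lambda$ is a sum of $n$ independent copies of a centered indicator $\xi$, with $\mathrm E[\xi^4]\le\mathrm E[\xi^2]\le p$. Hence,

$$\mathrm E[Z^4]=\lambda^{-2}\big\{n\mathrm E[\xi^4]+3n(n-1)\mathrm E[\xi^2]^2\big\}\le3+1/\lambda.$$

Factoring $v-\lambda$ as a difference of squares gives

$$Z=Y\big(1+\sqrt{v/\lambda}\big)=2Y+Y^2/\sqrt\lambda. \tag{9}$$

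The first equality shows that $|Y|\le|Z|$, and so $\mathrm E[Y^2]\le1$. Taking expectations in (9) gives $2\mathrm E[Y]=-\mathrm E[Y^2]/\sqrt\lambda$, which proves the second bound in (3).

If $\lambda<1$, the third bound holds because its left side is at most $4$. If $\lambda\ge1$, the triangle inequality for the standard deviation, applied to (9), gives

$$\big|2\,\mathrm{sd}[Y]-\mathrm{sd}[Z]\big|\le\mathrm{sd}[Y^2]/\sqrt\lambda\le\sqrt{\mathrm E[Z^4]/\lambda}\le2/\sqrt\lambda.$$

Multiplying by $2\,\mathrm{sd}[Y]+\mathrm{sd}[Z]\le3$ completes the proof. □

## Appendix B

*Proof of Theorem 1* Let $s_k:=t_k+h_k/2$, $p_k:=\int_{B_k}f(\theta)d\theta$, $Y_k:=\sqrt{v_k}-\sqrt{np_k}$, and $\bar r_k:=\sqrt{2p_k/h_k}$. Then $v_k$ follows $B(n,p_k)$, and

$$\hat r_f(\theta;h)=\bar r_k+\sqrt{2/(nh_k)}\;Y_k,\qquad\theta\in B_k. \tag{10}$$

We first treat the bias and variance. The midpoint rule gives $\bar r_k^2-r_f(s_k)^2=O(h^2)$. Dividing by $\bar r_k+r_f(s_k)\ge\min r_f>0$, we obtain

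$$\bar r_k=r_f(s_k)+O(h^2)=r_f(\theta)+r_f'(\theta)(s_k-\theta)+O(h^2),\qquad\theta\in B_k. \tag{11}$$

Since $h_k\min f\le p_k\le h\max f$, Lemma 1 gives

$$\mathrm E[Y_k]=O\big((nh_k)^{-1/2}\big),\qquad4\mathrm{Var}[Y_k]=1+O\big(h+(nh_k)^{-1/2}\big).$$

Substituting these and (11) into (10) proves (4) and (5).

Next, we treat the MISE. Put $\delta:=h^2+(nh)^{-1}$, so that $\delta\to0$ and both $h$ and $(nh)^{-1/2}$ are at most $\delta^{1/2}$. Let

$$M(\theta):=\mathrm E\big[\{\hat r_f(\theta;h)-r_f(\theta)\}^2\big],\qquad A(\theta):=h^2r_f'(\theta)^2/12+1/(2nh).$$

Their integrals over $[0,2\pi)$ are the MISE and the AMISE, respectively.

On $B_k$ with $k<m$, the squared bias is $r_f'(\theta)^2(\theta-s_k)^2+O(\delta^{3/2})$ by (4), and the variance is $1/(2nh)+O(\delta^{3/2})$ by (5). As $r_f'(\theta)^2=r_f'(s_k)^2+O(h)$, it follows that

$$M(\theta)-A(\theta)=r_f'(s_k)^2\big[(\theta-s_k)^2-h^2/12\big]+O(\delta^{3/2}).$$

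The bracket integrates to zero over $B_k$. Therefore, these bins together contribute $O(\delta^{3/2})$ to the integral of $M-A$.

On $B_m$, (10), (11), and $\mathrm E[Y_m^2]\le1$ give $M(\theta)\le O(h^2)+4/(nh_m)$, while $A(\theta)=O(\delta)$. This bin has length $h_m\le h$, so it contributes $O(h\delta+n^{-1})=O(h\delta)=O(\delta^{3/2})$. This proves (6).

Finally, if $f$ is not uniform, then $R(r_f')>0$. The derivative $hR(r_f')/6-\pi/(nh^2)$ of (7) changes sign only at (8), from negative to positive. The width $h_{\mathrm{opt}}$ satisfies (A1) and has $\delta=O(n^{-2/3})$. Substituting it into (6) gives the last assertion. □
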